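# Lower Bounds for Kronecker-Structured Solvers in Regression with Operator-Valued Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression with the operator-valued random Fourier features of a decomposable kernel reduces to a Stein equation when every input carries all the outputs. We study what remains of this reduction when the tasks form a few groups, each labelled on its own inputs. For five groups, we construct problems of size at most $n$ and condition number at most $\kappa$ on which every positive definite preconditioner of Kronecker rank $r$ leaves a condition number $\Omega(\kappa/\log^2 r)$, provided that $n\ge\kappa^4$ and $2\le r\le n^2/\kappa^6$. This is sharp up to constants. For two groups, we give a preconditioner of Kronecker rank $O(\log\kappa)$ that reaches $O(\kappa^{1/2})$, and prove a lower bound $\Omega(\kappa^{1/5}/\log^2 r)$ in the same range. We also show that deterministic solvers which preprocess the input and output sides separately, with polynomially bounded multipliers, need polynomially many matrix operations or exchanged bits, even for two groups. The lower bounds use no complexity assumption. They are worst-case: the input dimension is at least the number of frequencies, and the inputs are chosen after the frequencies.

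**Keywords:** Random Fourier Feature, Operator-Valued Kernel, Stein Equation, Preconditioning

## 1. Introduction

The subject of this paper is the cost of training a model built on Operator-valued Random Fourier Features (ORFF). Brault and d'Alché-Buc (n.d.), building on Brault et al. (2016), extend the features of Rahimi and Recht (2007) to vector-valued regression. When the numbers of features and outputs are both of order $n$, their generic closed form costs $O(n^6)$ operations. For a decomposable kernel, they observe that the normal equation is a Stein equation (their Section 5.4), which can be solved in $O(n^3)$ operations. They also advocate matrix-free iterative solvers.

The Stein structure requires every input to be labelled for every task. It is lost with the multitask loss of their Section 6.1.2. If the tasks form a few groups, however, the normal operator is still a short sum of Kronecker products. One may then hope to keep a nearly cubic cost, by preconditioning with Stein equations or Kronecker-structured approximate inverses.

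We determine the limit of this approach. With five groups, no preconditioner in a wide range of Kronecker ranks beats a polynomial in the normal operator by more than a constant factor in the worst case. With two groups, a polynomial gain is possible, but a polynomial dependence on the condition number remains.

### 1.1 Outline and contributions

Section 2 introduces the linear systems under study and reviews earlier work.

In Section 3 we show that, for five groups and condition number $\kappa$, the best positive definite preconditioner of Kronecker rank $r$ has worst-case condition number of order $1+\kappa/\log^2r$. This holds for $n\ge\kappa^4$ and $2\le r\le n^2/\kappa^6$, whereas rank $n^2$ suffices for the exact inverse. The preconditioner may depend arbitrarily on the problem.

In Section 4 we consider sequences of matrix products and Stein solves, with no limit on Kronecker rank. When the two sides are preprocessed separately and deterministically, with polynomially bounded multipliers and little communication, we obtain polynomial lower bounds on their length. These bounds also cover Krylov methods.

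In Section 5 we give an algorithm for two groups whose iteration count grows as $\kappa^{1/4}$ instead of $\kappa^{1/2}$. Section 6 concludes, and the proofs are in Appendix B.

## 2. Background

Table 1 collects the notation. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Table 1: Mathematical symbols.**

| Symbol | Meaning |
|---|---|
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert_F$ | Frobenius inner product and norm. |
| $\lVert\cdot\rVert$ | Operator norm. |
| $\lVert X\rVert_M$ | Energy norm $\langle X,MX\rangle^{1/2}$. |
| $A\otimes A'$ | The operator $X\mapsto AXA'^{\top}$. |
| $\preceq$ | Loewner order. |
| $A\asymp A'$ | $cA'\preceq A\preceq CA'$. |
| $\operatorname{cond}(PM)$ | Ratio of the extreme eigenvalues of $PM$, for $P,M\succ0$. |

### 2.1 Ridge regression with grouped tasks

Given frequencies $\omega_1,\dots,\omega_D\in\mathbb R^d$, let $\varphi(x)\in\mathbb R^{2D}$ list the numbers $\cos\langle x,\omega_j\rangle/\sqrt D$, followed by the numbers $\sin\langle x,\omega_j\rangle/\sqrt D$. The ORFF model of a decomposable kernel $k(x,z)BB^\top$ is $x\mapsto B\Theta^\top\varphi(x)$.

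Split the tasks into $Q$ groups, and let $B_g$ contain the rows of $B$ for group $g$. This group is labelled on inputs $x_{g1},\dots,x_{gN}$. Up to normalization, the multitask risk of Brault and d'Alché-Buc is

$$\frac1N\sum_{g=1}^Q\sum_{i=1}^N\|B_g\Theta^\top\varphi(x_{gi})-y_{gi}\|_2^2+\lambda\|\Theta\|_F^2,\qquad\lambda>0.$$

Its normal equation is $M\Theta=Y$, where $Y$ depends linearly on the labels and

$$M=\sum_{g=1}^QG_g\otimes\Gamma_g+\lambda I,\qquad G_g=\frac1N\sum_i\varphi(x_{gi})\varphi(x_{gi})^\top,\qquad\Gamma_g=B_g^\top B_g.\tag{1}$$

For $Q=1$ this is the Stein equation. The kernelized system for a sum of $Q$ decomposable kernels has the same form. The *size* of $M$ is the larger dimension of $\Theta$.

**Definition 1 (ORFF system)** *An operator $M$ is an ORFF system with $Q$ groups if there are $B$ and $\lambda$ such that, for every linearly independent family $\omega_1,\dots,\omega_D$, some inputs yield $M$ in Equation 1.*

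Frequencies drawn for the Gaussian kernel are almost surely linearly independent when $d\ge D$. Our lower bounds therefore apply to almost every such draw.

### 2.2 Kronecker-structured preconditioners

**Definition 2 (Kronecker rank, preconditioner)** *The Kronecker rank of an operator is the least $r$ for which it can be written $\sum_{i=1}^rA_i\otimes A_i'$. A preconditioner is a symmetric positive definite operator $P$, used as an approximation of $M^{-1}$.*

The factors of $P$ need not be symmetric, sparse or easy to compute. The baseline is classical polynomial preconditioning (Johnson et al., 1983).

**Lemma 3 (Polynomial preconditioning)** *Let $Q\le5$, and let $P$ be a preconditioner of Kronecker rank at most $r$. For every polynomial $q$ of degree less than $k$, the operator $q(PM)P$ has Kronecker rank at most $(7r)^k$. For a suitable $q$, it is a preconditioner and*

$$\operatorname{cond}\big(q(PM)PM\big)\le1+\operatorname{cond}(PM)/k^2.$$

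### 2.3 Earlier work

Equations with two Kronecker terms have cubic direct solvers (Bartels and Stewart, 1972; Simoncini, 2016). In the definite case, their inverses have accurate approximations of small Kronecker rank (Grasedyck, 2004). The closest work to ours is Voet (2023), who designs two-term preconditioners and approximate inverses of small Kronecker rank for equations with more terms. He also records the existence of a general cubic direct solver as an open question.

Negative results are known for circulant-like preconditioners of multilevel Toeplitz matrices (Serra Capizzano and Tyrtyshnikov, 1999). Others concern algorithms that access a matrix only through products with vectors (Dereziński et al., 2026), and do not apply when the factors in Equation 1 are given. We know of no earlier lower bound covering all preconditioners of a given Kronecker rank.

Several of our tools are borrowed. Kressner and Uschmajew (2016) and Arad et al. (2013) trade convergence against rank growth to obtain upper bounds. Our chain is a Feynman–Kitaev clock construction, which Aharonov et al. (2014) use to create much entanglement across a thin cut. Encoding matrix problems by a few subspaces comes from representation theory (Brenner, 1967; Gelfand and Ponomarev, 1972). Section 4 adapts the discrepancy and factorization norm methods of communication complexity (Chor and Goldreich, 1988; Linial and Shraibman, 2009).

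## 3. Main contribution: the best preconditioner of a given Kronecker rank

We first embed an auxiliary matrix equation into an ORFF system. We then choose an equation whose inverse is hard to approximate. Throughout, we set

$$\gamma_5=1,\qquad\gamma_2=5.$$

### 3.1 From matrix equations to ORFF systems

**Proposition 4 (Embedding)** *Let $\mathcal T=\sum_{i=1}^5A_i\otimes A_i'$ act on $\mathbb R^{m\times m'}$, with $A_1=I$ and $A_1'=I$. Suppose that every factor has at most one nonzero entry in each row and column, of modulus at most $2$. Suppose that $\|\mathcal T^{-1}\|\le\ell$ with $\ell\ge1$, and put $L=\mathcal T^\top\mathcal T$.*

*For $Q\in\{2,5\}$ there is an ORFF system $M$ with $Q$ groups and size at most $C(m+m')$ such that:*

1. *$\lambda=c\,\ell^{-2\gamma_Q}/D\le1$, $\|\Gamma_g\|\le1$ and $\lambda I\preceq M\preceq C\ell^{2\gamma_Q}\lambda I$.*
2. *For an absolute constant $C_0\ge1$ and a map $\pi$ that extracts and rescales an $m\times m'$ submatrix,*
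$$C_0^{-1}L^{-1}\preceq\pi M^{-1}\pi^\top\preceq C_0L^{-1}.$$
3. *Given $(m,m',\ell,Q)$, both $\lambda$ and $\pi$ are fixed. The $G_g$ depend only on the $A_i$, and the $\Gamma_g$ only on the $A_i'$.*
4. *$N=O(D^2)$ inputs per group suffice, and every right-hand side arises from suitable labels.*

### 3.2 A chain driven by a shift register

Let $\nu=2^h$ with $h\ge1$, and let $V$ be the set of polynomials of degree less than $h$ in $\mathbb F_2[z]$. Given an irreducible polynomial $f$ of degree $2h$, identify $(x,y)\in V\times V$ with $x+z^hy$ modulo $f$. Multiplication by $z$ permutes $V\times V$. It thus defines an orthogonal operator $W$ on $\nu\times\nu$ matrices.

The operator $W$ has small Kronecker rank, but its powers quickly become almost orthogonal to all operators of small Kronecker rank.

**Lemma 5 (Powers of the shift register)** *The operator $W$ is a sum of four Kronecker products of partial permutation matrices. For every integer $\ell\ge2$, one can choose $f$ so that*

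$$|\langle K,W^t\rangle|\le\sqrt r\,\|K\|_F\,\big(\nu2^{-|t|}+2\ell^2\big)$$

*for all $|t|<\ell$ and all $K$ of Kronecker rank at most $r$.*

Write $X\in\mathbb R^{\ell\nu\times\nu}$ as a stack of square blocks $X_1,\dots,X_\ell$, and define

$$(\mathcal TX)_t=X_t-W(X_{t-1}),\qquad X_0=0.\tag{2}$$

Since $(\mathcal T^{-1}X)_t=\sum_{s\le t}W^{t-s}(X_s)$, we have $\|\mathcal T^{-1}\|\le\ell$, and Proposition 4 applies. In suitable coordinates, $L$ is a direct sum of path Laplacians. By Lemma 5, a preconditioner of Kronecker rank $r$ acts on these paths, on average, like a band matrix of width $O(\log(\ell r))$. This yields the following bound.

**Proposition 6 (Lower bound for the chain)** *Let $\mathcal T$ be given by Equation 2, with $f$ as in Lemma 5, and let $r\le\nu^2/\ell^{10}$. If a symmetric $P$ has Kronecker rank at most $r$ and $\chi^{-1}L^{-1}\preceq P\preceq L^{-1}$ with $\chi\ge1$, then*

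$$\chi\ge c\,\ell^2/\log^2(\ell r).$$

### 3.3 The sharp bound

**Theorem 7 (Optimal Kronecker preconditioning)** *Let $Q\in\{2,5\}$, $\kappa\ge C$ and $n\ge\kappa^4$. There is an ORFF system $M$ with $Q$ groups, size at most $n$ and condition number at most $\kappa$, with the following property. For all $2\le r\le n^2/\kappa^6$, every preconditioner $P$ of Kronecker rank at most $r$ satisfies*

$$\operatorname{cond}(PM)\ \ge\ \begin{cases}c\,\kappa/\log^2r,&Q=5,\\ c\,\kappa^{1/5}/\log^2r,&Q=2.\end{cases}$$

*Conversely, for every $r\ge2$, every system with at most five groups and condition number at most $\kappa$ has a preconditioner of Kronecker rank at most $r$ with $\operatorname{cond}(PM)\le1+C\kappa/\log^2r$.*

Thus, for five groups, a gain by a factor $g$ requires Kronecker rank $\exp(\Omega(\sqrt g))$, until this exceeds $n^2/\kappa^6$.

**Remark 8 (Stein and block preconditioners)** An operator that acts row by row, after a change of basis on the input side, has Kronecker rank at most $n$. The same holds on the output side. This covers block Jacobi preconditioners with one block per feature or per task, in any basis. It also covers the inverse of any positive definite sum of two Kronecker products with semidefinite factors, because the two left factors are simultaneously diagonalizable by congruence. Taking $Q=5$ and $r=n=\lceil\kappa^6\rceil$ shows that none of these reaches a condition number below $c\kappa/\log^2\kappa$.

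A large condition number does not by itself force Preconditioned Conjugate Gradient (PCG) to be slow, since eigenvalues may cluster. In large dimension, Theorem 7 excludes this possibility too.

**Corollary 9 (Iterations of PCG)** *For $\kappa\ge C$, there is an ORFF system with five groups, size at most $\lceil e^{\sqrt\kappa}\rceil$ and condition number at most $\kappa$, with the following property. For every $r\ge2$ and every preconditioner of Kronecker rank at most $r$, PCG started at zero needs at least $c\sqrt\kappa/\log r$ iterations to halve the energy error for some right-hand side.*

## 4. Main contribution: solvers with separate preprocessing

We now bound the length of a computation, in polynomial dimension. The cubic Stein solver factorizes the input-side and output-side matrices separately. The following model allows any such preprocessing for free.

**Definition 10 (Separated solver)** *One party knows the $G_g$, another knows the $\Gamma_g$, and both know $\lambda$ and $Y$. They exchange at most $S$ bits through a deterministic protocol. The transcript fixes $T$ instructions and $k$ indices $t_1,\dots,t_k$, with $1\le k\le T$. Starting from $X_0=Y$, instruction $t$ defines $X_t$ by one of*

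$$X_t=AX_iA',\qquad X_t=AX_iA'+X_j,\qquad AX_tA'+X_t=X_i,$$

*where $i,j<t$, and $A,A'\succeq0$ in the last case.*

*Each $A$ is an arbitrary function of the first party's data and the transcript, and each $A'$ of the second party's data and the transcript. Their dimensions and norms are at most $\beta$. The solver succeeds if there exist coefficients $|\alpha_j|\le\beta^T$, which may depend on the whole problem, such that*

$$\Big\|\sum_{j=1}^k\alpha_jX_{t_j}-M^{-1}Y\Big\|_M\le\tfrac12\|M^{-1}Y\|_M.$$

Stein solves, Chebyshev iteration and stationary iterations with separately computed preconditioners have $k=1$.

To include $k$ steps of PCG with such a preconditioner, compute $(PM)^jPY$ for $j<k$. The residual polynomial of PCG has its roots in the convex hull of the spectrum of $PM$. Its coefficients are therefore at most $\beta^k$ whenever $\beta\ge1+1/\lambda_{\min}(PM)$.

**Theorem 11 (Length of a separated solver)** *Let $Q\in\{2,5\}$ and $n,\kappa\ge C$. There is a finite family of ORFF systems with $Q$ groups and size at most $n$, with common $Y$, common $\lambda\ge1/(n\kappa)$ and spectra in $[\lambda,\kappa\lambda]$, with the following property. Every separated solver with $\beta\ge n$ that succeeds on the whole family satisfies*

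$$S+kT\log\beta\ \ge\ \begin{cases}c\min(\kappa^{1/2},n),&Q=5,\\ c\min(\kappa^{1/10},n),&Q=2.\end{cases}$$

Chebyshev iteration succeeds with $S=0$, $k=1$, $T=O(\sqrt\kappa)$ and $\beta=O(n\kappa)$. For five groups, $k=1$ and $\kappa\le n^2$, the theorem is therefore sharp up to a logarithm.

For two groups, take $\kappa=n^{10}$, $S=o(n)$ and $\beta$ polynomial in $n$. Then $T=\Omega(n/\log n)$ if $k=1$, and $T=\Omega(\sqrt{n/\log n})$ for any $k$. By contrast, two instructions suffice for one group.

## 5. Efficient learning with two groups

The weaker exponent for two groups reflects a real algorithmic gain. We round $G_1$ and $G_2$ to projections, which split simultaneously into blocks of dimension at most two.

**Algorithm 1: Ridge regression with two groups.**

**Input:** $G_1,G_2,\Gamma_1,\Gamma_2,\lambda,Y$, and a bound $\kappa\ge2$ on the condition number.

1. Rescale so that $\|G_g\|\le1$, $\|\Gamma_g\|\le1$ and $\|M\|\ge1$. Put $\delta=\kappa^{-1/2}$.
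2. Compute the spectral projection $\Pi_g$ of $G_g$ on $[\delta,1]$.
3. Split $(\Pi_1,\Pi_2)$ into blocks and round their angles as in Appendix B.7. This gives projections $\Pi_g'$ and a change of basis $\Delta$.
4. Invert the distinct blocks of $M''=\sum_g(\Pi'_g+\delta I)\otimes\Gamma_g+\lambda I$.
5. Run PCG with $P=(\Delta^{-\top}\otimes I)\,M''^{-1}\,(\Delta^{-1}\otimes I)$.

We count arithmetic operations, and charge $O(n^3)$ for a symmetric eigendecomposition or a singular value decomposition.

**Theorem 12 (Two groups)** *Let $M=G_1\otimes\Gamma_1+G_2\otimes\Gamma_2+\lambda I$ have positive semidefinite factors, $\lambda>0$, size $n$ and condition number at most $\kappa$, where $\kappa\ge2$. The preconditioner of Algorithm 1 has Kronecker rank $O(\log\kappa)$ and satisfies $\operatorname{cond}(PM)\le C\sqrt\kappa$. Given the factors, the algorithm reaches relative energy error $\epsilon\in(0,1)$ in $O(n^3\kappa^{1/4}\log(2/\epsilon))$ operations.*

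## 6. Conclusion

The Stein reduction for decomposable ORFF depends strongly on complete labels. In the range of Theorem 7, preconditioners of polylogarithmic Kronecker rank leave a worst-case condition number between $\kappa^{1/5-o(1)}$ and $O(\kappa^{1/2})$ for two groups. For five groups, the optimum at rank $r$ has order $1+\kappa/\log^2r$.

We do not determine the exact exponents for two, three or four groups. Theorem 11 also leaves a quadratic gap when $k$ is of order $T$.

The lower bounds concern the stated classes of methods. Our instances are sparse, and we do not claim that they are hard for unrestricted algorithms. They also use $\lambda$ below $1/D$, so they say nothing about more strongly regularized problems or typical data.

## Appendix A. Reminder on standard facts

**(F1) Rearrangement** (Van Loan and Pitsianis, 1993). For an operator $K$ on matrices, let $\mathcal R(K)$ have the entry $K_{(x',y'),(x,y)}$ in row $(x',x)$ and column $(y',y)$. The map $\mathcal R$ preserves Frobenius inner products, and the rank of $\mathcal R(K)$ is the Kronecker rank of $K$.

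**(F2) Bernstein's inequality.** A trigonometric polynomial $q$ of degree at most $w$ satisfies $\|q'\|_\infty\le w\|q\|_\infty$.

**(F3) Irreducible polynomials.** There are at least $2^j/(2j)$ irreducible polynomials of degree $j$ over $\mathbb F_2$.

**(F4) Two projections** (Halmos, 1969). Two orthogonal projections split a Euclidean space into orthogonal common invariant subspaces of dimension one or two. On each plane, in a suitable orthonormal basis, they are $e_1e_1^\top$ and $vv^\top$, where $v=(\cos\theta,\sin\theta)^\top$ and $0<\theta<\pi/2$. This decomposition is computed by a singular value decomposition.

**(F5) Lindsey's lemma.** Let $a,b$ be independent and uniform in $\{0,1\}^\ell$, and let $u,v$ be complex functions bounded by one. Then $|\mathbf E\,(-1)^{\langle a,b\rangle}u(a)v(b)|\le2^{-\ell/2}$.

**(F6) PCG.** Started at zero, the $k$th iterate minimizes the energy error among all $q(PM)PY$ with $\deg q<k$. It reaches relative error $\epsilon$ in $O(\sqrt{\operatorname{cond}(PM)}\log(2/\epsilon))$ iterations.

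## Appendix B. Proofs

### B.1 Proof of Lemma 3

Kronecker rank is subadditive and submultiplicative, and $M$ has Kronecker rank at most six. Hence $q(PM)P$ has Kronecker rank at most $r\sum_{j<k}(6r)^j\le(7r)^k$. It is symmetric.

Scale $P$ so that the spectrum of $PM$ lies in $[1,\chi]$, where $\chi=\operatorname{cond}(PM)$. We may assume that $\chi>1$. With $\mathsf T_k$ the Chebyshev polynomial, set

$$1-xq(x)=\frac1\tau\,\mathsf T_k\Big(\frac{\chi+1-2x}{\chi-1}\Big),\qquad\tau=\mathsf T_k\Big(\frac{\chi+1}{\chi-1}\Big)\ge1+\frac{2k^2}{\chi-1}.$$

The eigenvalues of $q(PM)PM$ lie in $[1-1/\tau,1+1/\tau]$. They are positive, and their ratio is at most $1+2/(\tau-1)\le1+\chi/k^2$. ∎

### B.2 Proof of Proposition 4

We construct a positive definite operator $M_0$ and linear maps $\pi,\iota$ such that

$$\pi\iota=I,\qquad\|\iota X\|_{M_0}\le C\|\mathcal TX\|_F,\qquad\|\mathcal T\pi\Theta\|_F\le C\|\Theta\|_{M_0}.\tag{3}$$

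These relations imply $\pi M_0^{-1}\pi^\top\asymp L^{-1}$, by the usual fictitious space argument:

$$\langle Y,\pi M_0^{-1}\pi^\top Y\rangle=\sup_{\Theta\ne0}\frac{\langle Y,\pi\Theta\rangle^2}{\|\Theta\|_{M_0}^2}\asymp\sup_{X\ne0}\frac{\langle Y,X\rangle^2}{\|\mathcal TX\|_F^2}=\langle Y,L^{-1}Y\rangle.$$

We then realize $M_0$ with Fourier features.

#### B.2.1 Forcing equal diagonal blocks

Define $J_0,J_1\in\mathbb R^{6\times5}$ by $J_0e_i=e_i$ and $J_1e_i=e_{i+1}$. Suppose that $Z\in\mathbb R^{5\times5}$ and $Z'\in\mathbb R^{6\times6}$ satisfy $J_jZ=Z'J_j$ for $j=0,1$.

Then $Z$ is both the leading and the trailing $5\times5$ submatrix of $Z'$, so $Z'$ is Toeplitz. Moreover, the off-diagonal entries of the first and last rows of $Z'$ vanish. Hence $Z$ and $Z'$ are the same multiple of the identity. By finite dimensionality, arbitrary $Z,Z'$ satisfy

$$\|Z-Z_{11}I\|_F^2\le C\sum_{j=0,1}\|J_jZ-Z'J_j\|_F^2.$$

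From now on, the entries of $Z$ and $Z'$ are $m\times m'$ blocks, and the $J_j$ act blockwise. Write $X^{(j)}$ for the block diagonal matrix with $j$ copies of $X$. Put $\mathbf A=(A_1\ \cdots\ A_5)$ and $\mathbf A'=(A'_1\ \cdots\ A'_5)$, so that $\mathbf AX^{(5)}\mathbf A'^\top=\mathcal TX$.

Apply the last inequality at each position inside the blocks. Since $\|\mathbf A\|,\|\mathbf A'\|\le C$, we obtain

$$\|\mathcal TZ_{11}\|_F\le\|\mathbf AZ\mathbf A'^\top\|_F+C\sum_{j=0,1}\|J_jZ-Z'J_j\|_F.\tag{4}$$

#### B.2.2 Five groups

For $\Theta=\begin{pmatrix}Z&U\\U'&Z'\end{pmatrix}$, define

$$\|\Theta\|_{M_0}^2=\|U\|_F^2+\|U'\|_F^2+\sum_{j=0,1}\left\|\begin{pmatrix}J_j&-I\end{pmatrix}\Theta\begin{pmatrix}I\\J_j\end{pmatrix}\right\|_F^2+\|\mathbf AZ\mathbf A'^\top\|_F^2+\ell^{-2}\|\Theta\|_F^2.$$

Each of the first five squares has the form $\|F_g\Theta B_g^\top\|_F^2$. The matrices $F_g$ and $B_g$ have a bounded number of bounded entries in each row and column.

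Set $\pi\Theta=Z_{11}$ and $\iota X=X^{(11)}$. Then

$$\|\iota X\|_{M_0}^2=\|\mathcal TX\|_F^2+11\ell^{-2}\|X\|_F^2\le12\|\mathcal TX\|_F^2.$$

The matrix inside the sum equals $J_jZ-Z'J_j+J_jUJ_j-U'$. Equation 4 therefore gives the last relation in Equation 3.

If the five squares vanish, then $\Theta=X^{(11)}$ with $\mathcal TX=0$, so $\Theta=0$. The form is thus positive definite even without its ridge term.

#### B.2.3 Two groups

Let $E=(I\ 0\ 0\ 0\ 0)$ and $\Xi=I-\mathbf A'^\top E$. Since $A_1'=I$, we have $\Xi\mathbf A'^\top=0$. Put

$$H=\begin{pmatrix}J_0&I\\J_1&I\\\mathbf A&0\end{pmatrix},\quad H'=\begin{pmatrix}J_0&I\\J_1&I\\\Xi&0\end{pmatrix},\quad\Lambda=\begin{pmatrix}\ell^{-1}I&0\\H&-I\end{pmatrix},\quad\Lambda'=\begin{pmatrix}I&0\\H'&\ell^{-1}I\end{pmatrix}.$$

Write $\Theta=\Lambda R\Lambda'$. Partition $R$ into blocks $R_{ab}$, $1\le a,b\le5$, of heights $(5,6,6,6,1)m$ and widths $(5,6,6,6,5)m'$. Define

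$$\|\Theta\|_{M_0}^2=\|\Theta\|_F^2+\ell^{-2}\sum_{a,b}\big(\ell^{2(a-b)}+\ell^{2(b-a)}\big)\|R_{ab}\|_F^2.$$

The second term equals $\sum_\pm\|F_\pm\Theta B_\pm^\top\|_F^2$, where

$$F_\pm=\operatorname{diag}_a(\ell^{\pm(a-3)}I)\,\Lambda^{-1},\qquad B_\pm^\top=\ell^{-1}\Lambda'^{-1}\operatorname{diag}_b(\ell^{\mp(b-3)}I).$$

These factors are invertible, so the form is again positive definite without its ridge term. We have

$$\Lambda^{-1}=\begin{pmatrix}\ell I&0\\\ell H&-I\end{pmatrix},\qquad\Lambda'^{-1}=\begin{pmatrix}I&0\\-\ell H'&\ell I\end{pmatrix}.$$

Hence the absolute row and column sums of $F_\pm$ are at most $C\ell^3$, and $\|B_\pm\|\le C\ell^2$.

Write $R_a=R_{aa}$, $R_I=\operatorname{diag}(R_1,R_2)$ and $R_{II}=\operatorname{diag}(R_3,R_4,R_5)$. Consider

$$\Omega=HR_I-R_{II}H'=\begin{pmatrix}J_0R_1-R_3J_0&R_2-R_3\\J_1R_1-R_4J_1&R_2-R_4\\\mathbf AR_1-R_5\Xi&0\end{pmatrix}.$$

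When $R$ is block diagonal,

$$\Theta=\begin{pmatrix}\ell^{-1}R_I&0\\\Omega&-\ell^{-1}R_{II}\end{pmatrix}.$$

Let $\pi\Theta$ be $\ell$ times the top left $m\times m'$ submatrix of $\Theta$. Define $\iota X$ by taking $R$ block diagonal, with

$$R_1=X^{(5)},\qquad R_2=R_3=R_4=X^{(6)},\qquad R_5=\mathbf AR_1.$$

Then $\pi\iota X=X$, and the only possibly nonzero block of $\Omega$ is $(\mathcal TX)E$. Therefore

$$\|\iota X\|_{M_0}^2=\|\mathcal TX\|_F^2+3\ell^{-2}\|R\|_F^2\le C\|\mathcal TX\|_F^2.$$

Now let $\Theta$ be arbitrary, with $\|\Theta\|_{M_0}=1$. Every off-diagonal block of $R$ has weight at least one, so the off-diagonal part of $R$ has Frobenius norm at most one. The lower left part of $\Theta$ is $(H\ \ {-I})R\binom I{H'}$. It follows that $\|\Omega\|_F\le C$.

The first two block rows of $\Omega$ give $\|J_jR_1-R_2J_j\|_F\le C$. Multiplying its lower left block by $\mathbf A'^\top$ gives $\|\mathbf AR_1\mathbf A'^\top\|_F\le C$. By Equation 4, $\|\mathcal T(R_1)_{11}\|_F\le C$.

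Finally, $\pi\Theta$ is the top left submatrix of $(I\ \ 0)R\binom I{H'}$. It differs from $(R_1)_{11}$ by at most $C$ in Frobenius norm. Since $\|\mathcal T\|\le C$, Equation 3 follows.

#### B.2.4 Choosing the inputs

In both constructions, we can rescale the factors and multiply $M_0$ by a scalar so that

$$M_0=\sum_gF_g^\top F_g\otimes B_g^\top B_g+\lambda_0I,\qquad\lambda_0=c\,\ell^{-2\gamma_Q}\le1,$$

where $\|B_g\|\le1$ and the absolute row and column sums of $F_g$ are at most $1/2$. The scalars depend only on $\ell$ and $Q$, and we compensate by rescaling $\pi$. Let $D$ be the number of columns of the $F_g$, and pad them with zero rows to make them square.

Take a multiset $\mathcal H$ of $O(D)$ vectors in $\{\pm1\}^D$ with mean zero and identity covariance. The rows of a Sylvester–Hadamard matrix, restricted to $D$ nonconstant columns, have this property.

For every group $g$ and every pair $u,u'\in\mathcal H$, put $s=F_g^\top u\in[-\frac12,\frac12]^D$. The frequencies are linearly independent, so there is an input $x$ with

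$$\sin\langle x,\omega_j\rangle=s_j,\qquad\cos\langle x,\omega_j\rangle=u'_j\sqrt{1-s_j^2}\qquad(1\le j\le D).$$

Averaging over $(u,u')$ gives $G_g=D^{-1}\operatorname{diag}(\Delta_g,F_g^\top F_g)$, where $\Delta_g$ is diagonal with entries in $[3/4,1]$. Stack the $B_g$ to form $B$, and put $\lambda=\lambda_0/D$. Then

$$M=D^{-1}\Big[\Big(\sum_g\Delta_g\otimes\Gamma_g+\lambda_0I\Big)\oplus M_0\Big].$$

Its spectrum lies in $[\lambda,(1+Q/\lambda_0)\lambda]$, which proves item 1. Let $\pi$ act on the sine rows and divide it by $\sqrt D$. This proves item 2, and item 3 follows from the construction.

Since $M_0-\lambda_0I\succ0$, we have $\sum_g\Gamma_g\succ0$, and hence $M-\lambda I\succ0$. The map from $\Theta$ to the training predictions is therefore injective. Its adjoint, which up to a scalar maps the labels to $Y$, is onto. This proves item 4. ∎

### B.3 Proof of Lemma 5

Fix the coefficients of $z^{h-1}$ in $x$ and in $y$. After multiplication by $z$ modulo $f$, the new $x$ is an injective function of $x$ alone, and the new $y$ is an injective function of $y$ alone. The four choices of coefficients give the four Kronecker products.

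For $t\ge0$, let $\mu_t$ be the number of pairs $(u,u')\in V^2$ with $u'\equiv z^tu\pmod f$. The matrix $\mathcal R(W^t)$ has a one where

$$x'+z^hy'\equiv z^t(x+z^hy)\pmod f,$$

and zeros elsewhere. Two ones in the same column differ by a pair counted by $\mu_t$. The same holds in a row, because $z^h$ is invertible modulo $f$. All row and column sums are thus at most $\mu_t$, so $\|\mathcal R(W^t)\|\le\mu_t$. The matrix $\mathcal R(W^{-t})$ is obtained by permuting rows and columns, and has the same norm.

By (F1), $\mathcal R(K)$ has trace norm at most $\sqrt r\|K\|_F$. Hence

$$|\langle K,W^{\pm t}\rangle|\le\sqrt r\,\|K\|_F\,\mu_t.$$

It remains to choose $f$. Exactly $\max(1,2^{h-t})$ pairs satisfy $u'=z^tu$ in $\mathbb F_2[z]$. For any other pair, $z^tu-u'$ is nonzero and has degree less than $t+h$. It has no factor of degree $2h$ if $t\le h$, and at most $t/h$ irreducible factors of that degree otherwise.

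Draw $f$ uniformly among the irreducible polynomials of degree $2h$. By (F3), the expected number of these other pairs counted by $\mu_t$ is at most

$$4^h\cdot\frac th\cdot\frac{4h}{4^h}=4t.$$

For some $f$, their total number over all $t<\ell$ is therefore at most $2\ell(\ell-1)$. For this $f$, we have $\mu_t\le\nu2^{-t}+2\ell^2$ for every $t<\ell$. ∎

### B.4 Proof of Proposition 6

Let $P_{st}$ be the block of $P$ that maps position $t$ of the stack to position $s$. Put

$$p_{st}=\nu^{-2}\langle P_{st},W^{s-t}\rangle,\qquad q(\theta)=\sum_{s,t=1}^\ell p_{st}\,e^{\mathrm i(t-s)\theta}.$$

If $U_\theta$ is the block column $(e^{\mathrm it\theta}W^t)_{t\le\ell}$, then $q(\theta)=\nu^{-2}\operatorname{Tr}(U_\theta^*PU_\theta)$. Thus $q(\theta)$ is real and monotone in $P$.

The blocks of $L^{-1}=\mathcal T^{-1}\mathcal T^{-\top}$ are $\min(s,t)W^{s-t}$. Moreover,

$$\sum_{s,t}\min(s,t)\,e^{\mathrm i(t-s)\theta}=\sum_{j=1}^\ell\Big|\sum_{t=j}^\ell e^{\mathrm it\theta}\Big|^2.$$

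The two bounds on $P$ therefore give

$$q(0)\ge\frac{\ell^3}{3\chi},\qquad0\le q(\theta)\le\frac{\ell}{\sin^2(\theta/2)}.\tag{5}$$

Each $P_{st}$ has Kronecker rank at most $r$, and $\|P_{st}\|_F\le\nu\|P\|\le\nu\ell^2$. Lemma 5 and the assumption $\nu\ge\sqrt r\ell^5$ yield

$$|p_{st}|\le\sqrt r\,\ell^2\big(2^{-|s-t|}+2\ell^2/\nu\big)\le\sqrt r\,\ell^2\,2^{-|s-t|}+2/\ell.$$

Let $w=\lceil\log_2(\sqrt r\ell^3)\rceil$, and let $q_0$ collect the terms of $q$ with $|s-t|\le w$. Every other term has modulus at most $3/\ell$, so $\|q-q_0\|_\infty\le3\ell$.

Outside the arc $|\theta|<1/(2w)$, Equation 5 gives $|q_0(\theta)|\le40w^2\ell+3\ell\le43w^2\ell$. Every point of the arc is within $1/(2w)$ of its complement. By (F2),

$$\|q_0\|_\infty\le43w^2\ell+\tfrac12\|q_0\|_\infty.$$

Hence $q(0)\le89w^2\ell$. Comparing with Equation 5 gives $\chi\ge\ell^2/(267w^2)$. ∎

### B.5 Proofs of Theorem 7 and Corollary 9

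**Proof of Theorem 7.** Let $\ell=\lfloor c_1\kappa^{1/(2\gamma_Q)}\rfloor$ for a small absolute constant $c_1$. Apply Proposition 4 to the chain of Equation 2. Take for $\nu$ the largest power of two for which the resulting size is at most $n$, so that $\nu\ge n/(C\ell)$. If $c_1$ is small enough, the condition number is at most $\kappa$, and

$$\nu^2/\ell^{10}\ge n^2/\kappa^6\ge\ell.$$

Let $P$ have Kronecker rank at most $r\le n^2/\kappa^6$, and put $\chi=\operatorname{cond}(PM)$. Scale $P$ so that $\chi^{-1}M^{-1}\preceq P\preceq M^{-1}$. The operator $C_0^{-1}\pi P\pi^\top$ has Kronecker rank at most $r$, and lies between $(C_0^2\chi)^{-1}L^{-1}$ and $L^{-1}$. Proposition 6 gives

$$\chi\ge c\,\ell^2/\log^2(\ell r).\tag{6}$$

If $7r>\ell$, then $\log(\ell r)\le C\log r$, and the claim follows.

Otherwise, put $k=\lfloor\log\ell/\log(7r)\rfloor\ge1$. Lemma 3 turns $P$ into a preconditioner of Kronecker rank at most $\ell$. Applying Equation 6 to it gives

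$$1+\chi/k^2\ge c\,\ell^2/\log^2\ell.$$

For $\kappa\ge C$, the right-hand side is at least two. Thus $\chi\ge ck^2\ell^2/\log^2\ell\ge c\ell^2/\log^2r$, as required.

For the converse, use the identity if $r<7$. If $r\ge7$, apply Lemma 3 to the identity with $k=\lfloor\log_7r\rfloor$. ∎

**Proof of Corollary 9.** Use Theorem 7 with $n=\lceil e^{\sqrt\kappa}\rceil$. For large $\kappa$, its range includes all ranks up to $e^{\sqrt\kappa}$.

Suppose that $k$ iterations halve the error for every right-hand side. We use the minimax description of worst-case PCG (Greenbaum, 1979). Let $\theta_i$ be the eigenvalues of $PM$, which is self-adjoint for the energy inner product. By (F6), for every probability vector $(w_i)$,

$$\min_{\deg q<k}\ \sum_iw_i\big(1-\theta_iq(\theta_i)\big)^2\le\tfrac14.$$

The sum is convex in $q$ and linear in $w$. By the minimax theorem, a single $q$ satisfies $|1-\theta_iq(\theta_i)|\le2/3$ for all $i$. Then $q(PM)P$ is a preconditioner of Kronecker rank at most $(7r)^k$ that reaches condition number at most five.

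Either $(7r)^k>e^{\sqrt\kappa}$, or Theorem 7 gives $5\ge c\kappa/(k\log(7r))^2$. In both cases, $k\ge c\sqrt\kappa/\log r$. ∎

### B.6 Proof of Theorem 11

#### B.6.1 The family

Let $\ell=\lfloor c_1\min(\kappa^{1/(2\gamma_Q)},n)\rfloor$, $\eta=1/(4C_0)$ and $\rho=1-\eta/\ell$. Let $\Sigma$ be the cyclic shift on $\mathbb R^\ell$. For $a,b\in\{0,1\}^\ell$, put

$$\mathcal W=\Sigma\otimes\Sigma-2\,(\Sigma\operatorname{diag}a)\otimes(\Sigma\operatorname{diag}b),\qquad\mathcal T=I-\rho\mathcal W.$$

On matrix units, $\mathcal WE_{ij}=(-1)^{a_ib_j}E_{i+1,j+1}$, with indices modulo $\ell$. Hence $\mathcal W$ is orthogonal and $\|\mathcal T^{-1}\|\le\ell/\eta$.

Apply Proposition 4 with this bound. For small $c_1$, the resulting systems have the stated size, regularization and spectra. The first party's data depend only on $a$, and the second party's only on $b$.

Write $\sigma=(-1)^{\langle a,b\rangle}$. Since $\mathcal W^\ell E_{11}=\sigma E_{11}$, the Neumann series gives

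$$\langle E_{11},L^{-1}E_{11}\rangle=\|\mathcal T^{-\top}E_{11}\|_F^2=\frac{\sum_{t=0}^{\ell-1}\rho^{2t}}{(1-\sigma\rho^\ell)^2}.$$

As $\rho^\ell\ge1-\eta$, the value for $\sigma=1$ is at least $16C_0^2$ times the value for $\sigma=-1$.

Let $Y$ be the matrix unit proportional to $\pi^\top E_{11}$, and put $v=\langle Y,M^{-1}Y\rangle$. By Proposition 4, there is a number $v_0$, independent of $(a,b)$, such that

$$v\le v_0\ \text{ if }\sigma=-1,\qquad v\ge16v_0\ \text{ if }\sigma=1.\tag{7}$$

Each $G_g$ has trace one, so $\|M\|\le6$. Consequently $v\ge1/6$ and $v_0\ge1/6$.

#### B.6.2 The weight of a computation

The protocol partitions the pairs $(a,b)$ into at most $2^S$ product sets, on each of which the instructions are fixed. Fix one such set.

Define the *weight* of a complex function on it as the infimum of $\sum_j|c_j|$ over all representations $\sum_jc_ju_j(a)v_j(b)$ with $|u_j|,|v_j|\le1$. This is a submultiplicative norm on a finite-dimensional space.

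We claim that every entry of $X_t$ has weight at most $\beta^{5t}$. This holds for $t=0$. Each of the first two instructions multiplies the bound by at most $\beta^4+1$. For the third, the Fourier transform of the hyperbolic secant gives

$$\frac1{1+x}=1-\int_{\mathbb R}\frac{x^{1/2+\mathrm iu}}{2\cosh(\pi u)}\,du\qquad(x\ge0).$$

Diagonalizing $A$ and $A'$, we obtain

$$X_t=X_i-\int_{\mathbb R}A^{1/2+\mathrm iu}\,X_i\,(A')^{1/2+\mathrm iu}\,\frac{du}{2\cosh(\pi u)}.$$

The measure has mass $1/2$, so this instruction multiplies the bound by at most $1+\beta^3/2$. The claim follows.

#### B.6.3 Removing the optimal coefficients

Put

$$\Psi_{ij}=\langle X_{t_i},MX_{t_j}\rangle,\qquad g_j=\langle Y,X_{t_j}\rangle,\qquad\delta=\frac{\beta^{-2T}}{24k}.$$

The entries of $M$ have weight at most six. Those of $\Psi+\delta I$ and $g$ therefore have weight at most $\beta^{16T}$. Completing the square gives

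$$\psi:=g^\top(\Psi+\delta I)^{-1}g=v-\min_\alpha\Big(\Big\|\sum_j\alpha_jX_{t_j}-M^{-1}Y\Big\|_M^2+\delta\|\alpha\|_2^2\Big).$$

Since the solver succeeds, the minimum is at most $v/4+1/24\le v/2$. Thus $v/2\le\psi\le v$. Consider

$$\phi=\det(\Psi+\delta I)\Big(\frac\psi{v_0}-2\Big)=\frac{g^\top\operatorname{adj}(\Psi+\delta I)\,g}{v_0}-2\det(\Psi+\delta I).$$

By Equation 7 and $\Psi\succeq0$, we have $\sigma\phi\ge\delta^k$ everywhere. Expanding the determinants shows that $\phi$ has weight at most

$$8(k+1)!\,\beta^{16T(k+1)}\le\beta^{CkT}.$$

Apply (F5) on each product set, extending the functions by zero, and sum over the sets:

$$\delta^k\le\mathbf E[\sigma\phi]\le2^S\,\beta^{CkT}\,2^{-\ell/2}.$$

Taking logarithms gives $S+CkT\log\beta\ge\ell/2$. ∎

### B.7 Proof of Theorem 12

Move scalars between the factors so that $\|G_g\|=1$, setting both factors of a vanishing term to zero. Then divide the equation by $\max(\lambda,\|\Gamma_1\|,\|\Gamma_2\|)$, which is at most $\|M\|$. This achieves step 1, and gives $M\succeq\delta^2I$.

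**Rounding the spectra.** By the choice of $\Pi_g$,

$$G_g\preceq\Pi_g+\delta I\preceq\delta^{-1}G_g+\delta I.$$

Therefore $M'=\sum_g(\Pi_g+\delta I)\otimes\Gamma_g+\lambda I$ satisfies

$$M\preceq M'\preceq\delta^{-1}M+2\delta I\preceq3\delta^{-1}M.\tag{8}$$

**Rounding the angles.** Apply (F4). On one-dimensional blocks, take $\Pi'_g=\Pi_g$ and $\Delta=1$. On a plane with $\Pi_2=vv^\top$, take $\Pi_1'=e_1e_1^\top$ and $\Pi_2'=v'v'^\top$, with $v'$ and $\Delta$ chosen as follows.

If $\sin^2\theta\le\delta$, take $v'=e_1$ and $\Delta=I$. Since $\|v-e_1\|_2^2\le2\delta$, we have $vv^\top+\delta I\asymp v'v'^\top+\delta I$.

Otherwise, choose $\theta'\le\pi/2$ so that $\sin\theta'$ is the smallest power of two not below $\sin\theta$. Take

$$v'=\begin{pmatrix}\cos\theta'\\\sin\theta'\end{pmatrix},\qquad\Delta=\begin{pmatrix}1&(\cos\theta-\cos\theta')/\sin\theta'\\0&\sin\theta/\sin\theta'\end{pmatrix}.$$

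Then $\Delta e_1=e_1$ and $\Delta v'=v$. Since $0\le\cos\theta-\cos\theta'\le\sin^2\theta'$, the off-diagonal entry lies in $[0,1]$. The last entry lies in $[1/2,1]$. Hence $\Delta\Delta^\top\asymp I$.

On every block, we thus have

$$\Pi_g+\delta I\asymp\Delta(\Pi'_g+\delta I)\Delta^\top,\qquad I\asymp\Delta\Delta^\top.$$

These inequalities are preserved by Kronecker products with semidefinite matrices. It follows that $M'\asymp(\Delta\otimes I)M''(\Delta^\top\otimes I)=P^{-1}$. By Equation 8, $\operatorname{cond}(PM)\le C\sqrt\kappa$.

**Rank and cost.** The pair $(\Pi_1',\Pi_2')$ has $O(\log\kappa)$ types of block. Blocks of the same type give the same block of $M''$, of order at most $2n$. Each type contributes at most four Kronecker products to $M''^{-1}$, so $P$ has Kronecker rank $O(\log\kappa)$.

The distinct blocks are inverted in $O(n^3\log\kappa)$ operations. Applying $P$ or $M$ then costs $O(n^3)$. By (F6), $O(\kappa^{1/4}\log(2/\epsilon))$ iterations suffice. ∎

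## References

D. Aharonov, A. W. Harrow, Z. Landau, D. Nagaj, M. Szegedy, and U. Vazirani. Local tests of global entanglement and a counterexample to the generalized area law. In *FOCS*, 2014.

I. Arad, A. Kitaev, Z. Landau, and U. Vazirani. An area law and sub-exponential algorithm for 1D systems. arXiv:1301.1162, 2013.

R. H. Bartels and G. W. Stewart. Solution of the matrix equation $AX+XB=C$. *Communications of the ACM*, 15, 1972.

R. Brault and F. d'Alché-Buc. Random Fourier features for operator-valued kernels. Extended manuscript, n.d.

R. Brault, M. Heinonen, and F. d'Alché-Buc. Random Fourier features for operator-valued kernels. In *Asian Conference on Machine Learning*, 2016.

S. Brenner. Endomorphism algebras of vector spaces with distinguished sets of subspaces. *Journal of Algebra*, 6, 1967.

B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17, 1988.

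M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

I. M. Gelfand and V. A. Ponomarev. Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. In *Hilbert Space Operators and Operator Algebras*, 1972.

L. Grasedyck. Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure. *Computing*, 72, 2004.

A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik*, 33, 1979.

P. R. Halmos. Two subspaces. *Transactions of the American Mathematical Society*, 144, 1969.

O. G. Johnson, C. A. Micchelli, and G. Paul. Polynomial preconditioners for conjugate gradient calculations. *SIAM Journal on Numerical Analysis*, 20, 1983.

D. Kressner and A. Uschmajew. On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems. *Linear Algebra and its Applications*, 493, 2016.

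N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 34, 2009.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

S. Serra Capizzano and E. Tyrtyshnikov. Any circulant-like preconditioner for multilevel matrices is not superlinear. *SIAM Journal on Matrix Analysis and Applications*, 21, 1999.

V. Simoncini. Computational methods for linear matrix equations. *SIAM Review*, 58, 2016.

C. F. Van Loan and N. Pitsianis. Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*, 1993.

Y. Voet. Preconditioning techniques for generalized Sylvester matrix equations. arXiv:2307.07884, 2023.
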